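\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\nuL}{\nu^{\mathrm{L}}}
\newcommand{\nuO}{\nu^{\mathrm{O}}}
\newcommand{\pslab}{p_{\mathrm{slab}}}
\newcommand{\slab}{\pi_{\mathrm{slab}}}

\title{Stuck in Step: When Deterministic Sticking Times Reduce Variance, and When They Cost a Power of the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
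Sticky samplers explore a spike-and-slab posterior by holding each coordinate at zero for an exponential time. The latent sticky sampler holds it there for the mean of that time instead. This reduces the asymptotic variance of marginal statistics on product targets, and has been conjectured to do so more generally. We determine the relative efficiency of the two samplers on dependent targets with a smooth, strongly convex potential, in the limit of a sparse prior. The conjecture holds for every coordinate whose Bayes factor differs from all the others. It fails for groups of exchangeable predictors, whose latent positions behave as interacting particles on a ring. Unless two explicit integrals both vanish, the latent sampler estimates the number of included predictors in a group of size $d$ with a variance larger by a factor of order at least $\sqrt d$. For duplicated predictors in linear or logistic regression, the order of this factor lies between $d/\log d$ and $d$. We also solve one target exactly, for every dimension and prior, and find a $\sqrt d$ loss when dimension and sparsity grow together. Finally, randomizing a vanishing fraction of each sticking time removes the loss in the sparse limit while keeping the gain.
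\end{abstract}

\noindent\textbf{Keywords:} spike and slab, Bayesian variable selection, piecewise-deterministic Markov process, asymptotic variance, homogenization, KPZ scaling.

\section{Introduction}

Bayesian variable selection is most needed when there are many candidate predictors, few of them matter, and some are hard to tell apart. A standard model for this situation is the spike-and-slab prior \citep{mitchell1988}, under which each of $p$ coefficients is drawn from a density $\slab$ with probability $\pslab$ and is zero otherwise. The posterior takes the form
\begin{equation}\label{eq:target}
\pi(\dd x)\propto e^{-U(x)}\prod_{i=1}^p\{\dd x_i+w\,\delta_0(\dd x_i)\},
\qquad w=\frac{1-\pslab}{\pslab\,\slab(0)},
\end{equation}
where $e^{-U}$ is proportional to the likelihood times the slab densities. A sparse prior corresponds to a large $w$.

The sticky zig-zag sampler of \citet{bierkens2023} targets \eqref{eq:target} by stopping each coordinate that reaches zero for an exponential time with mean $w$. It has since been applied and extended in several directions \citep{vandenbergh2026,arnstad2026,shiba2026}. \citet{chin2025} spread the spike over an interval of width $w$, which they call a latent universe, and obtain a \emph{latent sticky sampler} whose sticking time is exactly $w$. They prove that it has the smaller asymptotic variance for marginal statistics when the coordinates are independent. Supported by a Rao--Blackwell heuristic and by simulations, they conjecture that the improvement extends to dependent targets.

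Existing theory does not decide this question. That a stationary law may depend on holding times only through their means is familiar in queueing theory as insensitivity \citep{schassberger1978}, but insensitivity says nothing about variances. The non-reversible Peskun ordering of \citet{andrieu2021} does not apply directly either, since the latent sampler carries state variables that the original lacks.

In this article, we compute the relative efficiency of the two samplers as $w\to\infty$ and find that the answer turns on these extra variables. Under deterministic sticking, two coordinates that leave the model together will return to it together. If their Bayes factors differ, they drift out of step, and the conjecture holds however dependent the target is. If they are exchangeable, only diffusion separates them, and their encounters come in long runs. For a group of $d$ such coordinates, we show that these runs inflate the variance by a factor of order at least $\sqrt d$, unless two explicit measures of pairwise dependence both vanish. For duplicated predictors in regression, a common feature of genetic fine mapping \citep{wang2020}, the factor is nearly linear in $d$. The same calculation shows how little randomness is needed to remove the effect.

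We additionally give a target on which the latent sampler can be solved exactly for all $d$ and $w$. There the $\sqrt d$ loss persists when $w$ is proportional to $d$.

The exponent $1/2$ is that of the Kardar--Parisi--Zhang (KPZ) class on a ring, and we borrow several tools from that literature. For one range of parameters, our limiting equation is that of the point-interacting Brownian motions of \citet{sasamoto2015}. Our exact formulas are analogues of those of \citet{derrida1993} for the exclusion process, and we derive them by adapting the Bethe ansatz of \citet{derrida1998}. Our bounds use the spectral representation of \citet{avellaneda1991}, comparison with a solvable model as in \citet{quastel2007}, and low-degree test functions as in \citet{landim2004}.

\section{Efficiency under a sparse prior}

\subsection{Sticky zig-zag samplers and their excursions}

All the samplers we consider follow the zig-zag dynamics \citep{bierkens2019} away from zero. A nonzero coordinate moves with velocity $v_i\in\{\pm1\}$ and bounces, reversing $v_i$, at rate $\{v_i\partial_iU(x)\}^+$. On reaching zero it sticks, and afterwards resumes with the same velocity. Its successive excursions therefore alternate between the two half-lines.

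For $0\le\eta\le w$, let the sticking time be an exponential \emph{pause} with mean $\eta$, followed by a deterministic wait of length $w-\eta$. The choice $\eta=w$ is the original sampler and $\eta=0$ is the latent one. Intermediate choices move only part of the spike into the latent universe, and also leave $\pi$ invariant. We start each sampler at $x=0$, with its other variables drawn from their stationary conditional law. The asymptotic variance $\nu_\eta(f)$ is defined by
\[
T^{-1/2}\int_0^T\{f(x_t)-\pi(f)\}\,\dd t\ \Rightarrow\ N\{0,\nu_\eta(f)\},
\]
and we write $\nuL=\nu_0$ and $\nuO=\nu_w$. That this central limit theorem holds for large $w$ is part of our results.

Throughout this section, $p$, $\eta$ and $U$ are fixed while $w\to\infty$. We assume that
\begin{equation}\label{eq:convex}
U\in C^2(\R^p),\qquad U(0)=0,\qquad \mu I\preceq\nabla^2U\preceq LI\quad\text{for some }0<\mu\le L.
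\end{equation}
This covers linear and logistic regression with a Gaussian slab, for any design. With $e_i$ the $i$th basis vector, define
\[
m_i=\int_\R e^{-U(te_i)}\,\dd t,
\]
so that $\slab(0)\,m_i$ is the Bayes factor of the model $\{i\}$ against the null model. A \emph{lone excursion} of a coordinate is an excursion from zero during which all other coordinates are held at zero. We will see that $m_i$ is also the mean duration of a lone excursion, averaged over its two directions.

\subsection{Distinct Bayes factors}

Let $h$ be bounded and measurable with $h(0)=0$, and put $m_h=\int h(t)e^{-U(te_1)}\dd t$. Let $\sigma_h^2$ be the variance of $\int h(x_{1,t})\,\dd t$ along a lone excursion, averaged over the two directions. Our first result confirms the conjecture for a coordinate whose Bayes factor is not tied with another. The proof is in Appendix~\ref{app:limit}.

\begin{theorem}\label{thm:untied}
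Assume \eqref{eq:convex} and that $m_j\neq m_1$ for all $j\ne1$. For $f(x)=h(x_1)$,
\[
\lim_{w\to\infty}w\,\nu_\eta(f)=\sigma_h^2,
\qquad
\lim_{w\to\infty}w\,\nuO(f)=\sigma_h^2+m_h^2 .
\]
\end{theorem}

The term $m_h^2$ comes from the randomness in the number of excursions, which deterministic sticking removes. Since only a fraction $O(1/w)$ of excursions overlap with another, it may seem that dependence could never matter in this limit. We now show that it does.

\subsection{From tied Bayes factors to interacting particles}

Call $\{1,\dots,d\}$, with $d\ge2$, an \emph{exchangeable group} if $U$ is invariant under permutations of $x_1,\dots,x_d$ and $m_j\neq m_1$ for all $j>d$. The group may depend on the remaining coordinates in any way. We consider the number of its members in the model,
\[
k(x)=\sum_{i=1}^d\ind\{x_i\ne0\},
\]
whose posterior mean is the sum of their inclusion probabilities.

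Write $m=m_1$, and let $\sigma^2>0$ be the variance of the duration of a lone excursion of $x_1$, averaged over the two directions. Dependence will enter only through the two numbers
\begin{equation}\label{eq:ab}
\alpha=\frac1{\sigma^2}\iint \Theta(t,t')\,\dd t\,\dd t',\qquad
\beta=\frac1{\sigma^2}\iint \operatorname{sign}(tt')\,\Theta(t,t')\,\dd t\,\dd t',
\end{equation}
where $\Theta(t,t')=e^{-U(te_1+t'e_2)}-e^{-U(te_1)-U(t'e_2)}$. Both vanish for a product target.

Let $\T=\R/\Z$, let $S$ be the periodic function equal to $\frac12-y$ on $(0,1)$, and put
\[
J(y)=2(\alpha+\beta)S(y)+2(\alpha-\beta)S(y+\tfrac12).
\]
For $\vartheta\in\T^d$, let $M(\vartheta)$ be the antisymmetric matrix with off-diagonal entries $J(\vartheta_i-\vartheta_j)$, and let $\one=(1,\dots,1)$. Since $M$ is bounded and antisymmetric, the Lax--Milgram theorem gives a unique mean-zero weak solution $\psi\in H^1(\T^d)$ of
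\begin{equation}\label{eq:cell}
\nabla\cdot\{(I+M)(\one+\nabla\psi)\}=0.
\end{equation}
We define the \emph{inflation factor}
\[
F_d(\alpha,\beta)=1+\frac1d\int_{\T^d}\|\nabla\psi\|^2 .
\]

\begin{theorem}\label{thm:tied}
Assume \eqref{eq:convex}, and let $\{1,\dots,d\}$ be an exchangeable group. With $\lambda=\sigma^2/(\sigma^2+\eta^2)$,
\[
\lim_{w\to\infty}\frac wd\,\nu_\eta(k)=\sigma^2+(\sigma^2+\eta^2)\{F_d(\lambda\alpha,\lambda\beta)-1\},
\qquad
\lim_{w\to\infty}\frac wd\,\nuO(k)=\sigma^2+m^2 .
\]
In particular,
\begin{equation}\label{eq:ratio}
\lim_{w\to\infty}\frac{\nuL(k)}{\nuO(k)}=\frac{\sigma^2}{\sigma^2+m^2}\;F_d(\alpha,\beta).
\end{equation}
\end{theorem}

The first factor in \eqref{eq:ratio} is the Rao--Blackwell gain, and the second is the price of the sampler's memory.

To see where the second comes from, join the two directions of travel through the universe into a ring of length $2w$. Each coordinate circles this ring at unit speed and is held up during its excursions. Coordinates with equal $m_i$ are held up equally on average, so their relative positions diffuse, on a time scale of order $w^3$. When two of them are at the same point or at opposite points of the ring, their excursions overlap and their delays change. Such encounters are rare, but each tends to be repeated on the order of $w$ times. Equation~\eqref{eq:cell} is the Poisson equation for the total delay in the resulting diffusion. Appendix~\ref{app:limit} makes this precise.

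\subsection{The size of the loss, and how to remove it}

The next theorem, proved in Appendix~\ref{app:growth}, describes the growth of $F_d$. Put
\[
F_d^*=\frac{4^d}{2\binom{2d}{d}}\sim\frac{\sqrt{\pi d}}2 .
\]

\begin{theorem}\label{thm:growth}
For all $d\geq2$, the following hold.
\begin{enumerate}
\item[(i)] $1\le F_d(\alpha,\beta)\le1+(d-1)(\alpha^2/3+\beta^2)$, with equality on the right when $d=2$.
\item[(ii)] $F_d(\alpha,0)=F_d(\alpha/2,\alpha/2)$, and
\[
\min(1,\alpha^2)(F_d^*-1)\le F_d(\alpha,0)-1\le\max(1,\alpha^2)(F_d^*-1).
\]
\item[(iii)] If $\beta\ne0$ and $\alpha\ne\beta$, then $F_d(\alpha,\beta)\ge c\,d/\log d$ for some $c=c(\alpha,\beta)>0$.
\end{enumerate}
\end{theorem}

Cases (ii) and (iii) cover every pair $(\alpha,\beta)$. The gain in \eqref{eq:ratio} therefore survives as the group grows only if $\alpha=\beta=0$. Otherwise the loss is of exact order $\sqrt d$ on the two lines $\beta=0$ and $\alpha=\beta$, and of order $d$, up to a logarithm, off them. The first line includes every $U$ that is even in each coordinate.

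The same results supply a remedy. Theorem~\ref{thm:tied} and part (i) give
\begin{equation}\label{eq:remedy}
\frac{\sigma^2}{\sigma^2+m^2}\le\lim_{w\to\infty}\frac{\nu_\eta(k)}{\nuO(k)}
\le\frac{\sigma^2}{\sigma^2+m^2}\left\{1+\frac{(d-1)(\alpha^2/3+\beta^2)\,\sigma^2}{\sigma^2+\eta^2}\right\}.
\end{equation}
A pause whose mean is a large multiple of $\sqrt d$ thus recovers nearly the whole gain. This mean does not grow with $w$, so the random part is a vanishing fraction of the sticking time. It costs one exponential variable per excursion.

\section{Examples}

\subsection{Linear and logistic regression}

Consider $U(x)=\sum_n\ell_n(g_n^\top x)+\|x\|^2/2$, up to an additive constant, where each $\ell_n''$ is continuous, positive and bounded.

\begin{corollary}\label{cor:regression}
Suppose that the design contains $d$ copies of a nonzero predictor, and that no other predictor has the same Bayes factor. Whatever the responses, there are $c,C>0$, not depending on $d$, such that
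\[
\frac{c\,d}{\log d}\le\lim_{w\to\infty}\frac{\nuL(k)}{\nuO(k)}\le C\,d .
\]
\end{corollary}

\begin{proof}
The numbers $m,\sigma,\alpha,\beta$ do not depend on $d$. Since $\partial_1\partial_2U>0$, the difference $U(te_1+t'e_2)-U(te_1)-U(t'e_2)$ has the sign of $tt'$, and $\Theta$ has the opposite sign. Hence $\beta<0$ and $\alpha-\beta>0$. Now apply \eqref{eq:ratio} with parts (i) and (iii) of Theorem~\ref{thm:growth}.
\end{proof}

Two correlated predictors are already enough to reverse the ordering. Take $U(x)=(x_1^2+2\varrho x_1x_2+x_2^2)/2$. A lone excursion lasts twice a Rayleigh time, so $m^2=2\pi$ and $\sigma^2=8-2\pi$. Gaussian orthant probabilities give
\[
\alpha=\frac{\pi}{4-\pi}\Big(\frac1{\sqrt{1-\varrho^2}}-1\Big),\qquad
\beta=-\frac{2\arcsin\varrho}{(4-\pi)\sqrt{1-\varrho^2}} .
\]
For $d=2$ the upper bound in \eqref{eq:remedy} is an equality, and Table~\ref{tab:gauss} evaluates it.

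\begin{table}[ht]
\centering
\caption{Limiting asymptotic variance of $k$ for two exchangeable Gaussian coefficients, relative to the original sticky sampler. Values above 1 favor the original.}
\label{tab:gauss}
\smallskip
\begin{tabular}{lcccc}
\toprule
$\varrho$ & 0 & 0.5 & 0.9 & 0.99\\
\midrule
Latent sampler ($\eta=0$) & 0.21 & 0.66 & 9.5 & 155\\
With a pause ($\eta=100$) & 0.21 & 0.21 & 0.22 & 0.24\\
\bottomrule
\end{tabular}
\end{table}

Exact ties are needed only to keep the effect in the limit. At a fixed large $w$, both variances depend continuously on the design, as we show at the end of Appendix~\ref{app:limit}. Each such failure of the conjecture therefore extends to an open set of designs.

\subsection{An exactly solvable posterior}

So far we have let $w\to\infty$ before letting $d$ grow. In applications $\pslab$ is often of order $1/p$, so that $w$ and the dimension grow together. We can treat this regime exactly for
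\[
p=d,\qquad U(x)=2\|x\|_\infty .
\]
This potential is convex but lies outside \eqref{eq:convex}. We write $[z^n]$ for the coefficient of $z^n$ in a power series.

\begin{theorem}\label{thm:exact}
Let $\phi(z)=e^{wz}/(1-z)$, $a_j=[z^{jd}]\phi^j$ and $b_j=[z^{jd-1}]\phi^j$. For every $d\ge1$ and $w>0$,
\[
\nuL(k)=w^2\,\frac{a_2b_1-a_1b_2}{a_1^3}.
\]
If $d\to\infty$ and $d/w\to\rho\in(0,1)$, then the posterior law of $k$ tends to a geometric law with mean $\rho/(1-\rho)$, and
\[
\nuO(k)\to\frac{2\rho(1+\rho)}{(1-\rho)^4},
\qquad
\frac{\nuL(k)}{\nuO(k)}\sim\frac{1-\rho}{1+\rho}\cdot\frac{\sqrt{\pi d}}4 .
\]
\end{theorem}

The proof, in Appendix~\ref{app:exact}, starts from the observation that the zig-zag dynamics for this $U$ is a first-come-first-served queue. Under the latent sampler, the successive times $R_n$ at which a coordinate returns to zero satisfy
\[
R_n=\max(R_{n-1},\,R_{n-d}+w)+E_n\qquad(n>d),
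\]
with independent standard exponentials $E_n$. This is the recursion of last passage percolation, wrapped around a cylinder.

\section{Discussion}

Replacing a sticking time by its mean has two effects. It removes the noise in the number of excursions, and it makes the sampler remember which coordinates were in the model together. In the sparse limit, \eqref{eq:ratio} separates the two. The first is worth a factor that does not depend on $d$, while the second can cost a power of $d$. Our results are compatible with the gains observed by \citet{chin2025}, whose simulated predictors have distinct Bayes factors. When a design contains duplicates or near duplicates, they suggest keeping a short exponential pause.

Several questions remain. We have not closed the logarithmic gap in Corollary~\ref{cor:regression}, nor treated ties between coordinates that are not exchangeable. The regime in which $w$ is proportional to $d$ is settled here for one target only. Finally, the Hamiltonian zig-zag of \citet{chin2025} also crosses the latent universe in a fixed time. We expect it to have a similar memory, but our proofs do not cover it.

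\appendix

\section{Proof of Theorems~\ref{thm:untied} and \ref{thm:tied}}\label{app:limit}

Throughout, $w$ is large and $\bar w=w-\eta$. Constants $c,C>0$ and $O(\cdot)$ terms do not depend on $w$ or on the state. We first set up an embedded chain, then prove the theorems, and finally prove the three lemmas on which they rest.

\subsection{The embedded chain}

A coordinate is \emph{active} when it is nonzero, \emph{paused} during the exponential part of its sticking time, and \emph{latent} during the deterministic part, at the end of which it \emph{departs}. A \emph{busy period} is a maximal time interval during which some coordinate is not latent. A \emph{cycle} runs from the start of one busy period to the start of the next. By Lemma~\ref{lem:busy}, busy periods have exponential tails, uniformly in $w$ and in their initial state.

Under the stationary law, $x\sim\pi$ and the velocities are uniform. Each coordinate at zero is independently paused with probability $\eta/w$, and otherwise has a remaining wait uniform on $(0,\bar w)$. Indeed, for fixed values of the other coordinates, this law has the same flux into the pause, out of the pause, along the wait, and back into the slab. This is the only balance condition beyond those of the ordinary zig-zag.

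For a latent coordinate, let $r_i$ be the time until its departure and $s_i\in\{\pm\}$ the direction of that departure. Define its \emph{phase}
\[
\theta_i=r_i+\bar w\,\ind\{s_i=-\}\in\R/2\bar w\Z,\qquad \vartheta_i=\theta_i/(2\bar w)\in\T .
\]
The phase $\theta_i$ decreases at unit speed while $i$ is latent, and rests at $0$ or $\bar w$ while $i$ is active or paused. The state at the start of a cycle is $\xi=(\vartheta,i,s)$. Here $\vartheta\in\T^p$ is taken modulo translations along $\one$, and the \emph{label} $(i,s)$ records the departing coordinate and its direction. Let $P$ be the kernel of the chain $\xi_0,\xi_1,\dots$ of such states.

On the set where all coordinates are latent, the stationary law has constant density in $\theta$. Its flux into busy periods is therefore uniform in $\xi$, with total rate $\{1+O(1/w)\}p/w$. By the invariance of Palm measures \citep{baccelli2003}, the uniform law is stationary for $P$. Norms $\|\cdot\|_q$ refer to this stationary chain.

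For a square-integrable function $Y$ of the path over one cycle, let
\[
|Y|_*^2=\lim_{n\to\infty}n^{-1}\var(Y_1+\dots+Y_n).
\]
This is a seminorm that vanishes on constants and on differences $u(\xi_1)-u(\xi_0)$. By Lemma~\ref{lem:variance}, the Poisson equation for $P$ is solvable in $L^2$, so $Y-\E Y$ is a stationary ergodic martingale difference plus a difference of that form. The martingale invariance principle and a random change of time then give the central limit theorem for the sampler, under any initial law absolutely continuous with respect to the stationary one \citep[Sections 14 and 18]{billingsley1999}. Its variance is
\begin{equation}\label{eq:timechange}
\nu_\eta(f)=\{1+O(1/w)\}\,\frac pw\,\Big|\int_{\text{cycle}}\{f(x_t)-\pi(f)\}\dd t\,\Big|_*^2 .
\end{equation}

For a distribution $g$ on a torus, put $\|g\|_{-1}^2=\sum_{n\ne0}|\hat g(n)|^2/(4\pi^2\|n\|^2)$. Given $Y$, let $e=\E(Y\mid\xi_0)$ and let $\bar e(\vartheta)$ be the average of $e$ over the $2p$ labels. Our main tool is the following bound from Lemma~\ref{lem:variance}:
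\begin{equation}\label{eq:key}
\big|\,|Y|_*-\|Y\|_2\big|\le C\big(\|e\|_2+w\|\bar e\|_{-1}\big).
\end{equation}
We call $Y$ \emph{negligible} if $|Y|_*\to0$ as $w\to\infty$. By \eqref{eq:key}, it suffices that $\|Y\|_2\to0$ and $w\|\bar e\|_{-1}\to0$.

\subsection{The main argument}

\begin{proof}[Proof of Theorem~\ref{thm:tied}]
Let $m_\pm$ and $\sigma^2_\pm$ be the mean and variance of the duration of a lone excursion of $x_1$ in direction $\pm$. The variances are positive by Lemma~\ref{lem:steer}. For $i\le d$, define the following sums over the excursions of $i$ in one cycle:
\[
D_i=\sum(\text{duration}-m_{\text{direction}}),\qquad D_i'=\sum(\text{following pause}-\eta).
\]
Each pause is independent of the past, so $\E(D'\mid\xi_0)=0$.

\medskip\noindent\emph{Step 1: expansion in the number of colliding coordinates.}
At a state with label $(i,s)$, let $r_{(1)}\le r_{(2)}$ be the two smallest of the $r_j$, $j\ne i$, with missing values set to $\bar w$. Forbidding all departures from time $r$ onwards changes the busy period only if it outlasts $r$. By Lemma~\ref{lem:busy} and the Cauchy--Schwarz inequality, this changes the mean of any quantity bounded by a polynomial in the length of the busy period by $O(e^{-cr})$. In particular, up to $O(e^{-cr_{(1)}})$, we may replace the busy period by a lone excursion and its pause.

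For the next order, let $\kappa^{ij}_{ss'}(r)\in\R^d$ be the mean of $D$ over the busy period started by $i$ in direction $s$, when $j$ is due to depart at time $r$ in direction $s'$ and no other departure is allowed. This vector does not depend on $w$, and only its components $i$ and $j$ can be nonzero. It is $O(e^{-cr})$, because $D$ is centered for a lone excursion. Hence
\begin{equation}\label{eq:pairs}
\E(D\mid\xi_0)=\sum_{j\ne i}\kappa^{ij}_{ss_j}(r_j)+O(e^{-cr_{(2)}}).
\end{equation}
The $r_j$ are independent and uniform, so for $q\geq1$,
\begin{equation}\label{eq:layers}
\|e^{-cr_{(1)}}\|_q=O(w^{-1/q}),\qquad\|e^{-cr_{(2)}}\|_q=O(w^{-2/q}).
\end{equation}

\medskip\noindent\emph{Step 2: the integrated effect of a collision.}
For $i\le d$ and $j\ne i$, let
\[
c^{ij}_{ss'}=\int_0^\infty\{\kappa^{ij}_{ss'}(r)+\kappa^{ji}_{s's}(r)\}_i\,\dd r .
\]
Write $m_{ss'}=4\int_0^\infty\!\int_0^\infty e^{-U(ste_1+s't'e_2)}\dd t\,\dd t'$. We claim that
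\begin{equation}\label{eq:virial}
m_s=2\int_0^\infty e^{-U(ste_1)}\dd t,\qquad c^{12}_{ss'}=m_{ss'}-m_sm_{s'} .
\end{equation}

Consider the variant of the sampler in which each coordinate always departs in one prescribed direction. The flux balance above shows that it preserves $e^{-U}\prod_i\{2\,\dd x_i+w\delta_0(\dd x_i)\}$ on the corresponding orthant, and that coordinate $1$ departs at rate $\Pr(x_1=0)/w$. By Palm inversion, the mean duration of its excursions is $w\Pr(x_1\ne0)/\Pr(x_1=0)$. With only one coordinate present, this is the first identity in \eqref{eq:virial}. The same holds for every coordinate, so $m_j$ is the mean duration of a lone excursion of $j$, averaged over directions.

With coordinates $1$ and $2$ present, in directions $s$ and $s'$, the mean duration is
\[
\frac{wm_s+m_{ss'}}{w+m_{s'}}=m_s+\frac{m_{ss'}-m_sm_{s'}}{w}+O(w^{-2}).
\]
We can also compute it cycle by cycle. Each of the two coordinates starts a cycle with probability $1/2$, and the remaining wait of the other is then uniform on $(0,\bar w)$. Thus $\E D_1=c^{12}_{ss'}/(2\bar w)+O(e^{-cw})$, while a cycle contains $\frac12+O(1/w)$ excursions of coordinate $1$ on average. The mean duration is therefore $m_s+c^{12}_{ss'}/w+O(w^{-2})$, which proves \eqref{eq:virial}.

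Define the even measure on $\T$
\[
B_{ij}=(c^{ij}_{++}+c^{ij}_{--})\,\delta_0+(c^{ij}_{+-}+c^{ij}_{-+})\,\delta_{1/2}.
\]
By \eqref{eq:ab} and \eqref{eq:virial}, for $i,j\le d$ we have
\begin{equation}\label{eq:B}
B_{ij}=2\sigma^2\{(\alpha+\beta)\delta_0+(\alpha-\beta)\delta_{1/2}\}=\sigma^2(J'+4\alpha).
\end{equation}
For $j>d$, exchangeability shows that $B_{ij}$ does not depend on $i\le d$.

\medskip\noindent\emph{Step 3: reduction to the sum of the $D_i$.}
Let $N$ be the number of excursions of the group in a cycle, and let $H$ be their total duration including pauses. Sum over the first $n$ cycles, which take time $T$. Accounting for the time of each coordinate gives $dT=\sum(H+\bar wN)+O(w)$. Since directions alternate, $\int_0^Tk\,\dd t=\sum(\one\cdot D+mN)+O(1)$. Both remainders are uniform in $n$. As $\pi(k)=dm/w+O(w^{-2})$, we obtain
\[
\int_0^T\{k-\pi(k)\}\dd t=\sum\Big[\one\cdot D+\Big\{m-\frac{\bar w\,\pi(k)}d\Big\}N-\frac{\pi(k)}dH\Big]+O(1),
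\]
where the coefficients of $N$ and $H$ are $O(1/w)$. The conditional means of $N$ and $H$ are functions of the label alone, up to $O(e^{-cr_{(1)}})$. So $N/w$ and $H/w$ are negligible. By \eqref{eq:timechange}, it remains to find the limit of $p\,|\one\cdot D|_*^2$.

\medskip\noindent\emph{Step 4: drifting modes are negligible.}
Let $n\in\Z^p$ satisfy $\sum_jn_j=0$ and $\omega:=\sum_jn_jm_j\ne0$, and put $u=e^{2\pi\ii n\cdot\vartheta}$. We claim that $u/w$ is negligible.

Modulo $\one$, a cycle adds to $\theta_j$ the time that $j$ spends active or paused. For a lone excursion, the mean of this time, averaged over directions, is $m_j+\eta$. By Taylor's theorem and Step~1, the functional
\[
Y=u(\xi_1)-u(\xi_0)-\frac{\pi\ii\,\omega}{pw}\,u(\xi_0)
\]
has $\|Y\|_2=O(1/w)$ and $w\|\bar e\|_2\to0$. It is therefore negligible, and the claim follows because $\omega\neq0$.

\medskip\noindent\emph{Step 5: the corrector.}
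Put $W=2(w+m)$. For $i\le d$, define the compensated phase
\[
\varphi_i=W^{-1}\big[r_i+(w+m_-)\,\ind\{s_i=-\}\big]\in\T ,
\]
which differs from $\vartheta_i$ by $O(1/w)$. Modulo $W$, the quantity $W\varphi_i$ decreases at unit speed while $i$ is latent, and decreases by $m_s+\eta$ across an excursion in direction $s$ and its pause. Modulo $\one$, a cycle therefore adds exactly $(D+D')/W$ to $\varphi$.

Let $\chi$ be a smooth function on $\T^d$ that is invariant under translations along $\one$, and set
\[
Y=\one\cdot D+W\big[\chi\{\varphi+(D+D')/W\}-\chi(\varphi)\big].
\]
Then $|Y|_*=|\one\cdot D|_*$. Taylor's theorem, with derivatives taken at $\varphi$, gives
\[
Y=(\one+\nabla\chi)\cdot D+\nabla\chi\cdot D'+\frac{(D+D')^\top\nabla^2\chi\,(D+D')}{2W}+O\big(w^{-2}\|D+D'\|^3\big).
\]
By Step~1 and $\int\nabla\chi=0$, it follows that $\|e\|_2\to0$ and
\begin{equation}\label{eq:qv}
p\,\|Y\|_2^2\to d\sigma^2+(\sigma^2+\eta^2)\int\|\nabla\chi\|^2 .
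\end{equation}
At a state with label $(i,s)$, and with derivatives now taken at $(\vartheta_1,\dots,\vartheta_d)$, \eqref{eq:pairs} gives
\[
e=(\one+\nabla\chi)\cdot\sum_{j\ne i}\kappa^{ij}_{ss_j}(r_j)+\ind\{i\le d\}\frac{\sigma_s^2+\eta^2}{4\bar w}\,\partial_i^2\chi+O\big(e^{-cr_{(2)}}+w^{-1}e^{-cr_{(1)}}+w^{-2}\big).
\]

We multiply this by $2\bar w$ and pass to the limit in $H^{-1}(\T^p)$. By \eqref{eq:layers}, the remainder then tends to zero in $L^q$ for every $q<2$. It tends to zero in $H^{-1}$ by the Sobolev embedding.

In the first term, $r_j/(2\bar w)$ equals $\vartheta_j-\vartheta_i$ if $s_j=s$, and $\vartheta_j-\vartheta_i-\frac12$ otherwise. The function $y\mapsto2\bar w\,\kappa(2\bar wy)\ind\{0<y<\frac12\}$ has uniformly bounded Fourier coefficients, and each of them tends to $\int_0^\infty\kappa$. By dominated convergence, it tends to $(\int_0^\infty\kappa)\,\delta_0$ in $H^{-1}$, and it does so also when viewed as a function of $\vartheta_j-\vartheta_i$ on $\T^p$. Multiplication by a smooth function is continuous on $H^{-1}$. Summing over the labels, we find that
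\[
4p\bar w\,\bar e\ \to\ (\sigma^2+\eta^2)\Delta\chi+\sum_{i\le d}\sum_{j\ne i}B_{ij}(\vartheta_j-\vartheta_i)(1+\partial_i\chi)\qquad\text{in }H^{-1}.
\]

Since $\sum_i\partial_i\chi=0$, subtracting its mean from every $B_{ij}$ changes the limit only by a constant. By \eqref{eq:B} and the antisymmetry of $M$, the limit equals
\[
(\sigma^2+\eta^2)\,\nabla\cdot\{(I+\lambda M)(\one+\nabla\chi)\}+\Xi+\text{constant},
\]
where $\Xi\in H^{-1}$ collects the centered terms with $j>d$. Each Fourier mode $n$ of $\Xi$ has $\sum_ln_l=0$ and exactly one nonzero entry $n_j$ with $j>d$. For such a mode, $\omega=n_j(m_j-m)\ne0$.

By Step~4, subtracting from $Y$ a partial Fourier sum of $\Xi/(4p\bar w)$ changes $|Y|_*$, $\|Y\|_2$ and $\|e\|_2$ by $o(1)$. We apply \eqref{eq:key} to the result and then let the partial sum tend to $\Xi$. This yields
\[
\limsup_{w\to\infty}\big|\,|\one\cdot D|_*-\|Y\|_2\big|\le C\,\big\|\nabla\cdot\{(I+\lambda M)(\one+\nabla\chi)\}\big\|_{-1},
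\]
with $C$ independent of $\chi$.

Let $\psi$ solve \eqref{eq:cell} with $\lambda M$ in place of $M$. By uniqueness it is invariant under translations along $\one$, and so are its mollifications. Let $\chi\to\psi$ in $H^1$. The right-hand side tends to zero because $M$ is bounded, so \eqref{eq:qv} gives
\[
p\,|\one\cdot D|_*^2\to d\sigma^2+d(\sigma^2+\eta^2)\{F_d(\lambda\alpha,\lambda\beta)-1\}.
\]
This proves the formula for $\nu_\eta$.

\medskip\noindent\emph{Step 6: the original sampler.}
Here a busy period is a maximal interval with $x\ne0$. Let a cycle consist of an idle time $\tau_0$, which is exponential with mean $w/p$, and the following busy period, which has length $\tau$ and is independent of $\tau_0$. The embedded chain is the vector of velocities. By Lemma~\ref{lem:busy}, $\tau$ and $N$ have bounded moments of all orders, and with probability $1-O(1/w)$ the busy period is a lone excursion of a uniformly chosen coordinate. The embedded kernel thus converges to that of the simple random walk on $\{\pm1\}^p$, and its Poisson equation has a uniformly bounded solution operator.

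Up to a bounded remainder, $\int\{k-\pi(k)\}\dd t$ is the sum over cycles of
\[
Y=\one\cdot D+mN-\pi(k)(\tau_0+\tau).
\]
In the limit, $N$ is Bernoulli with mean $d/p$, and $\pi(k)\tau_0$ is an independent exponential with mean $dm/p$. The conditional mean of $Y$ therefore tends to zero at every state, and
\[
\lim|Y|_*^2=\lim\E Y^2=\frac dp\sigma^2+m^2\frac dp\Big(1-\frac dp\Big)+m^2\frac{d^2}{p^2}=\frac dp(\sigma^2+m^2).
\]
Cycles occur at rate $\{1+o(1)\}p/w$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:untied}]
Repeat the argument with $d=1$ and $\chi=0$. In the definition of $D_1$, replace the duration of an excursion by $\int h(x_{1,t})\dd t$, centered by its mean over a lone excursion in the same direction. By Palm inversion, as in Step~2, these two means average to $m_h$. Also $\pi(f)=m_h/w+O(w^{-2})$, so Steps~3 and 6 hold with $m_h$ and $\sigma_h^2$ in place of $m$ and $\sigma^2$. In Step~5, the limit of $4p\bar w\bar e$ consists of $\Xi$ and a constant, and the values of $c^{1j}_{ss'}$ are not needed. Hence $p\,|D_1|_*^2\to\sigma_h^2$.
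\end{proof}

\subsection{Supporting lemmas}

The first lemma steers a cluster of coordinates back into the latent universe in a way that forgets their relative positions.

\begin{lemma}\label{lem:steer}
There is an integer $K$ with the following property. Let $a\ge1$ and $\bar w>Ka$, and suppose that the initial state satisfies $\|x\|_\infty\le a$ and has no departure due in $(a,Ka]$. Suppose also that, without bounces, the position at times $t\in[a,Ka]$ would be $\sum_{i\in A}s_i(t-y_i)e_i$, for a set $A$, signs $s_i$ and numbers $|y_i|\le a$.

Then there is an event, of probability at least $c(a)>0$, on which each $i\in A$ bounces exactly once and all coordinates are latent at time $Ka$. On this event, the times at which the members of $A$ become latent have joint density at least $c(a)$ on a cube of side $a$ that depends only on $a$, $A$ and $s$.
\end{lemma}

\begin{proof}
Let $t_l=3^lK_0a$ for $1\le l\le|A|$, where $K_0\geq4$ is a large integer, and put $K=3^{p+1}K_0$. We order $A$ as $i_1,i_2,\dots$ as follows. Given $A_l=A\setminus\{i_1,\dots,i_{l-1}\}$, let $z_l=t_l\sum_{i\in A_l}s_ie_i$. Strong convexity gives an index $i_l\in A_l$ with
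\[
s_{i_l}\partial_{i_l}U(z_l)\ge\mu t_l-\|\nabla U(0)\|.
\]

Consider the paths on $[0,Ka]$ whose only bounces are one bounce of each $i_l$, at a time $u_l\in[t_l,t_l+4a]$. Coordinate $i_l$ returns to zero at time $2u_l-y_{i_l}<3t_l$. At time $u_l$, the position is therefore within $5a$ of $z_l$ in every coordinate. The bounce rate of $i_l$ is then at least $\mu t_l-\|\nabla U(0)\|-5aL\sqrt p$, which exceeds $1$ if $K_0$ is large. All rates on $[0,Ka]$ are bounded in terms of $a$. These paths thus have a density in $(u_l)$ that is bounded below in terms of $a$.

We also require every pause to end within one time unit, which has probability bounded below. Given the pauses, the times $2u_l-y_{i_l}+\text{pause}$ range over a set containing $\prod_l[2t_l+2a,\,2t_l+3a]$, and they are all less than $Ka$.
\end{proof}

\begin{lemma}\label{lem:busy}
For large $w$, the length $\tau$ of a busy period satisfies $\Pr(\tau>t)\le Ce^{-ct}$, uniformly in its initial state. The same holds if some departures are forbidden or their directions are prescribed, and for the original sampler.
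\end{lemma}

\begin{proof}
Let $\Lambda_i$ be the integrated bounce rate of coordinate $i$ over $[t,t+1]$. The identity $y=2y^+-|y|$ gives
\[
U(x_{t+1})-U(x_t)=2\sum_i\Lambda_i-\int_t^{t+1}\sum_{i\text{ active}}|\partial_iU(x_u)|\,\dd u\le2\sum_i\Lambda_i-\mu\|x_t\|+C,
\]
because $\sum_{i\text{ active}}|\partial_iU(x)|\ge x\cdot\nabla U(x)/\|x\|\ge\mu\|x\|-\|\nabla U(0)\|$.

Along the path, $\partial_iU$ is Lipschitz in time with constant $L\sqrt p$. If it vanishes somewhere in the interval, then $\Lambda_i\le L\sqrt p$. If it does not, the rate of $i$ is zero after a bounce, until a prescribed direction resets $v_i$. Such a reset happens at most once in the interval. The rate integrated from a stopping time to the next bounce is stochastically at most a standard exponential. So $\Lambda_i$ is at most $L\sqrt p$ plus two such variables. For $V=e^{U/(8p)}$, H\"older's inequality now gives
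\[
\E\{V(x_{t+1})\mid\mathcal F_t\}\le Ce^{-c\|x_t\|}V(x_t)\le\tfrac12V(x_t)+C_1 ,
\]
with $C_1\ge1$. At integer times, the return times to $\{V\le4C_1\}$ therefore have uniform exponential tails \citep[Chapter 15]{meyn2009}. It suffices to show that, from this set, the busy period ends within a fixed time with probability bounded below.

By the drift inequality, there is an integer $a$ such that, from this set, $\Pr(\|x_n\|_\infty\le a)\ge\frac12$ for every integer $n\geq0$. At most $p$ departures occur in the next $\bar w$ time units, and their times are determined by the current state. So one of the first $p+1$ consecutive windows of length $Ka$ contains none. We apply Lemma~\ref{lem:steer} at the start of that window, taking for $A$ the coordinates that are moving away from zero.

For the original sampler, generate departures by independent Poisson clocks of rate $1/w$. With probability $e^{-pKa/w}$, none of them rings in the first window, and the same argument applies.
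\end{proof}

\begin{lemma}\label{lem:variance}
For large $w$, the operator $I-P$ is invertible on the centered functions in $L^2$, and \eqref{eq:key} holds.
\end{lemma}

\begin{proof}
We first show that nearby states have overlapping futures. Let $\xi$ and $\xi'$ have arbitrary labels and satisfy $\|\vartheta-\vartheta'\|\le1/w$ modulo $\one$. We claim that $\sum_{n=1}^{5p}P^n(\xi,\cdot)$ and $\sum_{n=1}^{5p}P^n(\xi',\cdot)$ dominate a common measure of mass at least $c$.

The $p$ phases of $\xi$, reduced modulo $\bar w$, leave a gap of length at least $\bar w/p$. So some translate $\theta^*$ of these phases along $\one$ has every coordinate at distance at least $\bar w/(2p)$ from $\bar w\Z$. Without delays, the sampler would reach $\theta^*$ at a deterministic time in $[0,2\bar w]$, by which at most $3p$ busy periods can have begun. By Lemma~\ref{lem:busy}, with probability at least $\frac12$ they are all shorter than a fixed constant. On that event, all coordinates are latent at this time and $\|\theta-\theta^*\|_\infty\le R$, for a constant $R\ge1$. The same holds from $\xi'$, with the same $\theta^*$ and a possibly different time.

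Let $r_i^*$ be the departure times corresponding to $\theta^*$, and put $\ell_j=R\{(p+1)(K+1)\}^j$. There are $p-1$ gaps between consecutive $r_i^*$, so for some $0\le j<p$ none of them lies in $(\ell_j,\ell_{j+1}]$. Split the coordinates into clusters at the gaps longer than $\ell_{j+1}$. Apply Lemma~\ref{lem:steer} to each cluster in turn, with $a=(p+1)\ell_j$ and with the time origin placed $R$ before the smallest $r_i^*$ in the cluster. These origins are more than $Ka$ apart. For large $w$, all the clusters are finished before any coordinate departs a second time.

The $p$ times at which the coordinates become latent thus have density at least $c$ on a cube that depends only on $\theta^*$. These times and the directions, which are fixed by $\theta^*$, determine the next state of the chain. This proves the claim.

Let $\mathcal E(u)=\langle u,(I-P)u\rangle=\frac12\E\{u(\xi_1)-u(\xi_0)\}^2$, and put
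\[
\Gamma(\xi)=\sum_{n=1}^{5p}\E_\xi\{u(\xi_n)-u(\xi)\}^2 .
\]
Stationarity gives $\E\Gamma\le C\mathcal E(u)$. The claim gives $\{u(\xi)-u(\xi')\}^2\le C\{\Gamma(\xi)+\Gamma(\xi')\}$ for nearby states. Let $\tilde u(\vartheta)$ be the average of $u$ over labels, convolved with a smooth probability density of radius $1/w$. Integrating the last inequality, we obtain
\[
\|u-\tilde u\|_2^2+w^{-2}\|\nabla\tilde u\|_2^2\le C\mathcal E(u).
\]
The Poincar\'e inequality on the torus yields $\var(u)\le Cw^2\mathcal E(u)$. So the chain is ergodic, and $I-P$ is invertible on centered functions by the Lax--Milgram theorem. Moreover,
\[
|\operatorname{Cov}(e,u)|\le\|e\|_2\|u-\tilde u\|_2+\|\bar e\|_{-1}\|\nabla\tilde u\|_2\le Q\,\mathcal E(u)^{1/2},\qquad Q=C(\|e\|_2+w\|\bar e\|_{-1}).
\]

We finish with the usual $H_{-1}$ estimate \citep{komorowski2012}. If $(I-P)g=e-\E e$, then $\mathcal E(g)=\operatorname{Cov}(e,g)\le Q\,\mathcal E(g)^{1/2}$. Hence
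\[
|e|_*^2=\|g\|_2^2-\|Pg\|_2^2\le2\mathcal E(g)\le2Q^2 .
\]
Since $Y-e$ is a martingale difference, $|Y-e|_*=\|Y-e\|_2$. The triangle inequality gives \eqref{eq:key}. For complex $e$, we bound its real and imaginary parts separately.
\end{proof}

Finally, we justify the continuity statement made after Table~\ref{tab:gauss}. The constants in the three lemmas depend only on $p,\eta,\mu,L$ and a bound on $\|\nabla U(0)\|$. Fix a large $w$ and perturb the design, so that $\nabla U$ converges locally uniformly. By Lemma~\ref{lem:busy}, a perturbed cycle can be coupled to agree with the unperturbed one with probability tending to one, uniformly in $\xi$. The kernels then converge as operators on $L^\infty$. They all preserve the uniform law, so they also converge on $L^2$, by interpolation. The cycle functional in \eqref{eq:timechange} and the solution of its Poisson equation therefore converge in $L^2$, as does the resulting martingale difference. The rate of cycles converges as well, and hence so does $\nuL(k)$. The same argument applies to the finite chain of Step~6.

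\section{Proof of Theorem~\ref{thm:growth}}\label{app:growth}

In this appendix, norms refer to Lebesgue measure on $\T^d$. Let $\Pi$ be the orthogonal projection onto gradient fields. Equation~\eqref{eq:cell} reads
\begin{equation}\label{eq:projected}
(I+\Pi M\Pi)\nabla\psi=-\Pi M\one,
\end{equation}
where $\Pi M\Pi$ is bounded and skew-adjoint. Write $c_l=\alpha$ for even $l$ and $c_l=\beta$ for odd $l$. Then
\[
J'(y)=4\sum_{l\ne0}c_l\,e^{2\pi\ii ly},\qquad\int_\T J^2=\frac{\alpha^2}3+\beta^2 .
\]

\begin{proof}[Proof of (i)]
By \eqref{eq:projected}, $\|\nabla\psi\|_2^2\le\|M\one\|_2^2=d(d-1)\int J^2$. For $d=2$, the field $M\one=(J,-J)$ is a gradient, and $\nabla\psi=-M\one$ solves \eqref{eq:cell}. Indeed, $(I+M)(I-M)\one=(1+J^2)\one$ is divergence free.
\end{proof}

\begin{proof}[Proof of (ii)]
The parameters $(\alpha/2,\alpha/2)$ give $J(y)=2\alpha S(y)$, and the parameters $(\alpha,0)$ give $J(y)=2\alpha S(2y)$. If $\psi$ solves the first problem, then $\frac12\psi(2\vartheta)$ solves the second. This proves the identity.

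Since $M$ is linear in $\alpha$, the spectral theorem applied to \eqref{eq:projected} gives
\[
F_d(\alpha,0)-1=\int\frac{\alpha^2}{1+\alpha^2t^2}\,\zeta(\dd t)
\]
for a positive measure $\zeta$ that does not depend on $\alpha$. The ratio of the integrand to its value at $\alpha=1$ lies between $1$ and $\alpha^2$. It thus remains to show that $F_d=F_d^*$ when $J=2S$.

We use Lemma~\ref{lem:bethe} below, with $\phi(z)=e^z$ and a small real $\varepsilon$. Here $a_j=j^{jd}/(jd)!$ and
\begin{equation}\label{eq:brownian}
Z_1=d\gamma,\qquad Z_2=\sum_{j\ge1}\frac{\varepsilon^j}j\,2d\Big(d-\frac1j\Big)a_j=2d(d-1)\gamma+\frac{d\,a_2}2\,\varepsilon^2+O(\varepsilon^3).
\end{equation}
On the region $y_1\le\dots\le y_d\le y_1+1$, put $\chi=\log\Psi-\gamma\sum_iy_i$. By part (a) of the lemma, $\Psi e^{-\gamma\sum_i y_i}$ is invariant under translations along $\one$. It is therefore uniformly close to $1$ on the region, and $\chi$ is well defined. By part (c), $\chi(y_2,\dots,y_d,y_1+1)=\chi(y)$. Hence $\chi$ defines a symmetric Lipschitz function on $\T^d$, which is smooth off the hyperplanes $\vartheta_i=\vartheta_j$.

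Let $q=\gamma\one+\nabla\chi$. Off the hyperplanes, $J'=-2$ and $\one\cdot q=d\gamma$, so part (a) gives
\begin{equation}\label{eq:hj}
\nabla\cdot\{(I+M)q\}=Z_2-\|q\|^2-2d(d-1)\gamma .
\end{equation}
Now approach $\vartheta_i=\vartheta_j$ from the side $\vartheta_i>\vartheta_j$. There $M_{ij}\to1$, and $M_{il}-M_{jl}\to0$ for $l\neq i,j$. Hence
\[
(e_i-e_j)\cdot(I+M)q\to(q_i-q_j)+(q_i+q_j)=2q_i,
\]
which is zero by part (b). The normal flux vanishes from the other side as well, by symmetry. So \eqref{eq:hj} holds in distributions on all of $\T^d$.

Integrating \eqref{eq:hj} gives $\|q\|_2^2=Z_2-2d(d-1)\gamma$. As $\varepsilon\to0$, analyticity shows that $q/\gamma$ converges uniformly to a field $\one+\nabla\psi$. By \eqref{eq:brownian}, the right-hand side of \eqref{eq:hj} is $O(\gamma^2)$, so this $\psi$ solves \eqref{eq:cell}. Since $\gamma\sim a_1\varepsilon$,
\[
F_d=\frac1d\lim_{\varepsilon\to0}\frac{\|q\|_2^2}{\gamma^2}=\frac{a_2}{2a_1^2}=F_d^* .\qedhere
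\]
\end{proof}

\begin{proof}[Proof of (iii)]
Since $F_d\geq1$, we may assume $d\ge4$. Constants now depend only on $\alpha$ and $\beta$. Testing \eqref{eq:cell} against a real trigonometric polynomial $G$ gives
\begin{equation}\label{eq:dual}
\big|\langle G,\nabla\cdot(M\one)\rangle\big|\le\|\nabla\psi\|_2\,\big\{\|\nabla G\|_2+\|\nabla\cdot(M\nabla G)\|_{-1}\big\}.
\end{equation}
We will find a $G$ for which the left-hand side is of order $d^2$ and the braces are $O(d\sqrt{\log d})$.

For integers $n_1,\dots,n_r$ with zero sum, let
\[
[n_1,\dots,n_r]=\sum_{i_1,\dots,i_r\text{ distinct}}\exp\{2\pi\ii(n_1\vartheta_{i_1}+\dots+n_r\vartheta_{i_r})\}.
\]
This is symmetric in its entries, and $[n_1,\dots,n_r,0]=(d-r)[n_1,\dots,n_r]$. For sums over $r$-tuples with no zero entry,
\begin{equation}\label{eq:count}
\Big\|\sum_n\gamma_n[n]\Big\|_{-1}^2\le r!\,d^r\sum_n\frac{|\gamma_n|^2}{\|n\|^2},
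\end{equation}
because each Fourier mode arises in at most $r!$ ways.

On functions invariant along $\one$, adding the constant $4c_0$ to $J'$ does not change
\[
\nabla\cdot(M\nabla G)=\sum_{i\ne j}J'(\vartheta_j-\vartheta_i)\,\partial_iG .
\]
This operator therefore equals $8\pi\ii\,\mathcal D$, where
\begin{equation}\label{eq:D}
\mathcal D[n]=\sum_an_a\sum_{l\in\Z}c_l\,[\dots,n_a-l,\dots,l]+\sum_{a<b}(n_a+n_b)\sum_{l\in\Z}c_l\,[\dots,n_a-l,\dots,n_b+l,\dots].
\end{equation}
The first sum appends a new entry $l$, and the second keeps the length $r$. If $n$ has no zero entry, the terms $l=0$ and $l=n_a$ of the first sum add up to the \emph{diagonal part} $(d-r)(\sum_an_ac_{n_a})[n]$.

For even $j\ne0$, let $T_j=[j,1-j,-1]$. All sums over $j$ below are over such values. From \eqref{eq:D},
\[
\mathcal D[1,-1]=(\alpha+\beta)\sum_j(T_j-\overline{T_j}).
\]
The diagonal part of $\mathcal DT_j$ is $(d-3)(\alpha-\beta)\,j\,T_j$, and $\mathcal D\overline{T_j}=-\overline{\mathcal DT_j}$. We accordingly choose
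\[
G=[1,-1]-\frac{\alpha+\beta}{(\alpha-\beta)(d-3)}\sum_{|j|\le d}\frac{T_j+\overline{T_j}}j ,
\]
so that the diagonal parts cancel the terms of $\mathcal D[1,-1]$ with $|j|\le d$. Up to complex conjugates, $\mathcal DG$ consists of the following terms, whose squared $\|\cdot\|_{-1}$ norms we bound by \eqref{eq:count}.

\begin{enumerate}
\item The terms $T_j$ with $|j|>d$ contribute at most $Cd^3\sum_{|j|>d}j^{-2}\le Cd^2$.

\item The first sum in \eqref{eq:D}, applied to $T_j$ with $l\notin\{0,n_a\}$, gives three families of $4$-tuples, one for each $a$. Within a family, the tuple $n$ determines $(j,l)$ and satisfies $\|n\|^2\ge c(j^2+l^2)$. Its coefficient is $O(1/d)$, since $|n_a|\le2|j|$. These terms contribute at most
\[
Cd^2\sum_{|j|\le d}\sum_l\frac1{j^2+l^2}\le Cd^2\log d .
\]

\item In the second sum, the pair $(j,1-j)$ gives $\sum_lc_l[j-l,1-j+l,-1]$. This does not depend on the even number $j$. Its total contribution is zero, because $\sum_{|j|\le d}1/j=0$.

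\item The other two pairs give $[j-l,1-j,l-1]$ and $[j,1-j-l,l-1]$, with coefficients $O(1/d)$. Those with no zero entry contribute at most $Cd\log d$, as in item 2. For each $j$, two values of $l$ in each family produce a zero entry. The resulting terms are bounded multiples of $[1-j,j-1]$ and $[j,-j]$, and they contribute at most $Cd^2\sum_jj^{-2}$.
\end{enumerate}

Thus $\|\mathcal DG\|_{-1}^2\le Cd^2\log d$. The counting behind \eqref{eq:count} also gives $\|\nabla G\|_2^2\le Cd^2$. Finally, $\nabla\cdot(M\one)=4\sum_{l\ne0}c_l[l,-l]$ is orthogonal to every $T_j$, so the left-hand side of \eqref{eq:dual} equals $8|\beta|d(d-1)$. Hence $\|\nabla\psi\|_2^2\ge c\,d^2/\log d$.
\end{proof}

\begin{lemma}\label{lem:bethe}
Let $\phi$ be analytic near $0$, with real coefficients and $\phi(0)=1$. For small $\varepsilon\neq0$, let $z_1,\dots,z_d$ be the roots near $0$ of $z^d=\varepsilon\phi(z)$. Put $a_j=[z^{jd}]\phi^j$ and
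\[
\Psi(y)=\frac{\det(z_l^{\,d-i}e^{z_ly_i})_{i,l}}{\det(z_l^{\,d-i})_{i,l}},\qquad Z_r=\sum_lz_l^r,\qquad\gamma=\sum_{j\ge1}\frac{a_j\varepsilon^j}j .
\]
Then $\Psi$ extends analytically in $(\varepsilon,y)$, is real for real arguments, and equals $1$ at $\varepsilon=0$. We have $Z_r=r\sum_{j\ge1}(\varepsilon^j/j)[z^{jd-r}]\phi^j$ for $r\geq1$. Moreover:
\begin{enumerate}
\item[(a)] $\sum_i\partial_i\Psi=Z_1\Psi$ and $\Delta\Psi=Z_2\Psi$.
\item[(b)] $\partial_i\Psi=0$ wherever $y_i=y_{i-1}$.
\item[(c)] $e^{-\gamma}\Psi(y_2,\dots,y_d,t)$ is obtained from the formula for $\Psi(y)$ by replacing the first row of the numerator with $\big(z_l^{d-1}e^{z_lt}/\phi(z_l)\big)_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g$ be the local inverse of $z\phi(z)^{-1/d}$. The roots are $z_l=g(e^{2\pi\ii l/d}u)$, where $u^d=\varepsilon$. The ratio $\Psi$ is an entire symmetric function of the $z_l$, and so it is analytic in $\varepsilon$. For real $\varepsilon$ the roots are closed under conjugation, so $\Psi$ is real. Scaling all the $z_l$ has the same effect as scaling $y$, and $\Psi(0)=1$. Hence $\Psi=1$ at $\varepsilon=0$.

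If $h$ is analytic and $h(0)=0$, the argument principle and an integration by parts give
\[
\sum_lh(z_l)=-\frac1{2\pi\ii}\oint h'(z)\log\Big\{1-\frac{\varepsilon\phi(z)}{z^d}\Big\}\dd z=\sum_{j\ge1}\frac{\varepsilon^j}j[z^{jd-1}]h'\phi^j .
\]
Taking $h=z^r$ gives the formula for $Z_r$. Taking $h=\log\phi$ gives $\sum_l\log\phi(z_l)=d\gamma$. Since $z_l=e^{2\pi\ii l/d}u\,\phi(z_l)^{1/d}$, it follows that $(-1)^{d-1}\prod_lz_l=\varepsilon e^\gamma$.

Part (a) holds for each term in the expansion of the determinant. For (b), differentiating row $i$ makes it equal to row $i-1$. For (c), take a factor $z_l$ out of each column of the numerator of $\Psi(y_2,\dots,y_d,t)$, and move the last row to the top. This produces the factor $\varepsilon e^\gamma$ and the first row $(z_l^{-1}e^{z_lt})_l$. Now use $\varepsilon=z_l^d/\phi(z_l)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

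\begin{proof}
\emph{The queue.} For $U=2\|x\|_\infty$, a coordinate bounces at rate $2$ when it is moving away from zero and has the largest absolute value, and at rate zero otherwise. Number the excursions in the order of their departure times $t_1<t_2<\dots$, and let $R_n$ be their return times, with $R_0=0$. Excursion $n$ bounces when its integrated rate reaches a standard exponential variable $E_n$.

Before its bounce, excursion $n$ is at height $t-t_n$, above all later excursions. An earlier excursion $n'$ is at height $\min(t-t_{n'},R_{n'}-t)^+$. This exceeds $t-t_n$ exactly when $R_{n'}>2t-t_n$. A bounce at time $t$ gives $R_n=2t-t_n$, and in the variable $2t-t_n$ the bounce rate is $1$. By induction,
\[
R_n=\max(t_n,R_{n-1})+E_n .
\]
Under either sampler, $k$ is thus the length of a first-come-first-served queue with unit exponential service, to which each customer returns after its sticking time.

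\medskip\noindent\emph{The latent sampler.} Let $r_1\le\dots\le r_d$ be the ordered remaining waits, with active coordinates assigned the value $0$. Positive entries decrease at unit speed. While $r_1=0$, the vector jumps to $(r_2,\dots,r_d,w)$ at rate $1$. Let $N_t$ count these jumps.

Apply Lemma~\ref{lem:bethe} with $\phi(z)=e^{wz}/(1-z)$. Parts (a) and (b) give
\[
-\sum_{i:\,r_i>0}\partial_i\Psi=-Z_1\Psi+\ind\{r_1=0\}\,\partial_1\Psi .
\]
When $r_1=0$, part (c) gives $e^{-\gamma}\Psi(r_2,\dots,r_d,w)-\Psi(r)=-\partial_1\Psi(r)$. Adding the two identities shows that $e^{Z_1t-\gamma N_t}\,\Psi\{r(t)\}$ is a martingale. It is a true martingale because $\Psi$ is bounded on the state space and $N_t$ is dominated by a Poisson process.

From $\gamma=a_1\varepsilon+a_2\varepsilon^2/2+O(\varepsilon^3)$ and $Z_1=b_1\varepsilon+b_2\varepsilon^2/2+O(\varepsilon^3)$, we get
\[
Z_1=\frac{b_1}{a_1}\gamma-\frac{a_2b_1-a_1b_2}{2a_1^3}\,\gamma^2+O(\gamma^3).
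\]
Take $\gamma=u/\sqrt t$ for a fixed real $u$, so that $\Psi\to1$ uniformly as $t\to\infty$. The moment generating function of $(N_t-tb_1/a_1)/\sqrt t$ then converges to that of a centered normal law with variance $(a_2b_1-a_1b_2)/a_1^3$.

Since $\int_{\R^n}e^{-2\|x\|_\infty}\dd x=n!$, the posterior probabilities $\pi_n=\pi(k=n)$ are proportional to $w^{d-n}/(d-n)!$. Hence $d-\pi(k)=wb_1/a_1$. Also, $\int_0^t(d-k)$ differs from $wN_t$ by at most $dw$. This proves the central limit theorem for $k$ and the formula for $\nuL(k)$.

\medskip\noindent\emph{Asymptotics.} Write $\rho$ for $d/w$, and put $q=\rho/(1-\rho)$. The estimates below are uniform for $\rho$ in compact subsets of $(0,1)$. For $j=1,2$,
\[
a_j=\frac{(jw)^{jd}}{(jd)!}\sum_{n\ge0}\binom{n+j-1}n\rho^n\prod_{i<n}\Big(1-\frac i{jd}\Big)^{\!+}.
\]
The sum tends to $(1-\rho)^{-j}$, so $a_2/a_1^2\sim4^d/\binom{2d}d\sim\sqrt{\pi d}$.

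The corresponding sum for $b_j$ has the extra factor $(jd-n)/(jw)$. Hence $b_j/a_j=\rho-\bar n_j/(jw)$, where $\bar n_j$ is the mean of $n$ under weights proportional to the summands. The product equals $1-n(n-1)/(2jd)+O(n^4/d^2)$. Without it, $n$ is negative binomial with mean $jq$ and
\[
\operatorname{Cov}\{n,n(n-1)\}=\rho\,\partial_\rho\{j(j+1)q^2\}=2j(j+1)q^2(1+q).
\]
Therefore $\bar n_j/j=q-(1+1/j)\,q^2(1+q)/d+O(d^{-2})$, and
\[
\nuL(k)=w^2\frac{a_2}{a_1^2}\Big(\frac{b_1}{a_1}-\frac{b_2}{a_2}\Big)\sim w\sqrt{\pi d}\;\frac{q^2(1+q)}{2d}=\frac{\rho\sqrt{\pi d}}{2(1-\rho)^3}.
\]

\medskip\noindent\emph{The original sampler.} Now $k$ is a birth--death chain with birth rate $(d-k)/w$ and death rate $1$. The solution $g$ of its Poisson equation satisfies $\pi_n\{g(n)-g(n-1)\}=\sum_{i\ge n}\{i-\pi(k)\}\pi_i$, so
\[
\nuO(k)=2\sum_{n=1}^d\frac1{\pi_n}\Big[\sum_{i\ge n}\{i-\pi(k)\}\pi_i\Big]^2 .
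\]
We have $\pi_{n+1}/\pi_n\le\rho$ and $\pi_n\to(1-\rho)\rho^n$, so the inner sum tends to $n\rho^n$. By dominated convergence,
\[
\nuO(k)\to\frac2{1-\rho}\sum_{n\ge1}n^2\rho^n=\frac{2\rho(1+\rho)}{(1-\rho)^4}.
\]
Dividing the two variances completes the proof.
\end{proof}

\end{document}
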